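# A SHORT CONSISTENCY PROOF FOR ESTIMATORS OF THE BEST $L^2$-APPROXIMATION OF A BOUNDED DENSITY BY STEP FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Ferger and Venz proved consistency of estimators for the jump positions of the best $L^2$-approximation of a density on a compact interval by a step function with a fixed number of jumps. They assume that the optimum is unique and well-separated, that the density is bounded away from zero and infinity, and that candidate jumps are more than $n^{-2\beta}$ apart, where $0<\beta<1$. We give a short proof whose only probabilistic tools are Markov's inequality, the first Borel–Cantelli lemma and the strong law of large numbers. It does not need the lower bound on the density, and it gives almost sure convergence for both versions of the estimator.

*Keywords:* density estimation, step functions, histogram, strong consistency

*Classification:* 62G07, 62G20, 60F15

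## 1. INTRODUCTION

Consider independent observations $X_1,X_2,\dots$ from a bounded density $f$ on a known compact interval $[l,r]$, and fix an integer $d\ge1$. Each vector $t$ in

$$\Delta_d:=\{(t_1,\dots,t_d): l<t_1<\dots<t_d<r\}$$

determines the *cells* $I_i(t):=(t_i,t_{i+1}]$, $0\le i\le d$, where $t_0:=l$ and $t_{d+1}:=r$. The step function with level $a_i$ on $I_i(t)$ has squared $L^2$-distance

$$D(t,a):=\sum_{i=0}^d\int_{I_i(t)}(f(x)-a_i)^2\,\mathrm dx$$

from $f$. Supposing that $D$ has a unique minimizer $(\tau,\alpha)$, one wants to recover it from the data.

Ferger and Venz [6] characterize $\tau$ as the maximizer of a function $M$. They estimate it by maximizing an empirical version $M_n$ over one of two subsets of $\Delta_d$. Their main result [6, Theorem 3.1] gives weak consistency for the first subset and strong consistency for the second. Nearly all of their proof goes into showing that $M_n-M$ tends to zero uniformly.

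The point of this note is that much less is needed. We use convergence of $M_n$ only at the single point $\tau$. Elsewhere an upper bound $M_n\le cM+o(1)$, with a fixed $c>1$ close to one, is enough. Since the bound is one-sided, cells without observations need no attention. Since a factor $c$ may be lost, one binomial estimate serves for long and short cells alike.

Section 2 defines the estimators. Section 3 contains the theorem and its proof, followed by remarks on earlier work and on the origin of the ideas used.

## 2. ESTIMATORS OF THE JUMP POSITIONS AND LEVELS

For an interval $I$, write $|I|$ for its length and put

$$\mu(I):=P(X_1\in I),\qquad N_n(I):=\#\{k\le n: X_k\in I\}.$$

Let $\|\cdot\|$ denote the Euclidean norm and let $K:=\sup f$. With $I_i=I_i(t)$, the criterion functions of [6] are

$$M(t):=\left\|\left(\frac{\mu(I_i)}{\sqrt{|I_i|}}\right)_{0\le i\le d}\right\|,\qquad 
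M_n(t):=\left\|\left(\frac{N_n(I_i)}{n\sqrt{|I_i|}}\right)_{0\le i\le d}\right\|. \tag{1}$$

Their meaning is seen by completing the square:

$$D(t,a)=\int_l^r f^2(x)\,\mathrm dx-M(t)^2+\sum_{i=0}^d|I_i|\left(a_i-\frac{\mu(I_i)}{|I_i|}\right)^2 .$$

So the best jump positions $\tau$ maximize $M$, and the best levels are $\alpha_i=\mu(I_i(\tau))/|I_i(\tau)|$; compare [6, Proposition 2.1].

Because $\mu(I)/\sqrt{|I|}\le K\sqrt{|I|}$, the function $M$ extends continuously to the compact closure $\overline{\Delta}_d$, with cells of length zero contributing zero.

For $\beta>0$, the function $M_n$ is maximized either over

$$\Delta_{n,d}:=\{t\in\Delta_d:\ |I_i(t)|>n^{-2\beta}\text{ for }1\le i\le d-1\} \tag{2}$$

or over

$$\Delta_{n,d}:=\{t\in\Delta_d:\ |I_i(t)|>n^{-2\beta}\text{ for }0\le i\le d\}. \tag{3}$$

These are the sets (13) and (14) of [6]. In (2) the two outer cells may be arbitrarily short. In both cases $\tau\in\Delta_{n,d}$ for all large $n$.

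The supremum of $M_n$ need not be attained. We call $\tau_n$ a *supremizer* if there are points $s^{(1)},s^{(2)},\ldots\in\Delta_{n,d}$ with

$$s^{(k)}\to\tau_n\quad\text{and}\quad M_n(s^{(k)})\to\sup_{t\in\Delta_{n,d}}M_n(t),\qquad k\to\infty. \tag{4}$$

This covers ordinary maximizers as well as the supremizers of [5, 6], at which the supremum is reached as a one-sided (quadrant) limit. By compactness, a supremizer exists whenever $\Delta_{n,d}$ is non-empty.

Any supremizer $\tau_n$ serves as an estimator of $\tau$. The levels are estimated by

$$\alpha_n=(\alpha_{0,n},\dots,\alpha_{d,n}),\qquad \alpha_{i,n}:=\frac{N_n(I_i(\tau_n))}{n\,|I_i(\tau_n)|}\qquad(0/0:=0). \tag{5}$$

## 3. STRONG AND WEAK CONSISTENCY

As in [6], we call $\tau\in\Delta_d$ the *well-separated* maximizer of $M$ if it is the only maximizer of $M$ on $\Delta_d$ and

$$\sup_{t\in\partial\Delta_d}M(t)<M(\tau).$$

**Theorem 3.1.** Let $f$ be bounded, let $\tau$ be the well-separated maximizer of $M$, and let $0<\beta<1$. For $\Delta_{n,d}$ given by either (2) or (3), every sequence of supremizers satisfies

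$$\tau_n\to\tau\quad\text{a.s. as } n\to\infty .$$

In particular, every measurable choice of $\tau_n$ converges to $\tau$ in probability.

This contains both assertions of [6, Theorem 3.1]. We prepare the proof with two lemmas. The first says that no interval receives much more than its share of the sample.

**Lemma 3.2.** Let $c>1$. With probability one, for all sufficiently large $n$,

$$N_n(I)\le c\,n\,\mu(I)+4\log_c n+2\qquad\text{for all intervals } I. \tag{6}$$

*Proof.* For $1\le i<j\le n$, let $J_{ij}$ be the open interval between $X_i$ and $X_j$, and put

$$Z_{n,ij}:=N_n(J_{ij})-c\,n\,\mu(J_{ij}).$$

Given $X_i$ and $X_j$, the count $N_n(J_{ij})$ is binomial with parameters $n-2$ and $p:=\mu(J_{ij})$. Since $c-1\le c\ln c$,

$$\mathbb E\big(c^{N_n(J_{ij})}\mid X_i,X_j\big)=(1+(c-1)p)^{n-2}\le e^{(c-1)np}\le c^{\,cnp}.$$

Thus $\mathbb E\,c^{Z_{n,ij}}\le1$, and Markov's inequality gives

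$$P\Big(\max_{i<j}Z_{n,ij}>4\log_c n\Big)\le n^2\cdot n^{-4}=n^{-2}.$$

By the Borel–Cantelli lemma, almost surely $\max_{i<j}Z_{n,ij}\le4\log_c n$ for all large $n$. Also, the observations are almost surely distinct.

Take such an outcome and such an $n$, and let $I$ be an interval. If $N_n(I)\le2$, then (6) is trivial. Otherwise, the smallest and the largest observation in $I$ are the endpoints of some $J_{ij}\subseteq I$. Then $N_n(I)=N_n(J_{ij})+2$ and $\mu(J_{ij})\le\mu(I)$, which gives (6). □

The second lemma says that a cell containing an observation is not too short. For the set (3) this holds by definition.

**Lemma 3.3.** Let $b:=\max\{\beta,3/4\}$. There is an almost surely finite random variable $L$ such that, for all $n$, all $t\in\Delta_{n,d}$ and every cell $I$ of $t$ with $N_n(I)>0$,

$$|I|^{-1/2}\le L\,n^{b}. \tag{7}$$

*Proof.* The inner cells satisfy $|I|^{-1/2}\le n^\beta$. An outer cell that contains $X_k$ has length at least $Y_k:=\min\{X_k-l,\ r-X_k\}$. We have

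$$\mathbb E\,Y_1^{-2/3}\le 2K\int_0^{r-l}y^{-2/3}\,\mathrm dy<\infty,$$

so $S:=\sup_n n^{-1}\sum_{k\le n}Y_k^{-2/3}$ is almost surely finite by the strong law of large numbers. For $k\le n$ we get $Y_k^{-2/3}\le Sn$, that is, $Y_k^{-1/2}\le(Sn)^{3/4}$. Take $L:=\max\{1,S^{3/4}\}$. □

*Proof of Theorem 3.1.* The strong law, applied to the $d+1$ fixed cells of $\tau$, shows that almost surely

$$M_n(\tau)\to M(\tau). \tag{8}$$

Fix an outcome for which (8) holds, $L$ is finite, and the conclusion of Lemma 3.2 holds for every rational $c>1$. Almost every outcome has these properties.

Let $\epsilon>0$. The continuous function $M$ has $\tau$ as its only maximizer on the compact set $\overline\Delta_d$. Hence there is an $m<M(\tau)$ such that $M(t)\le m$ whenever $\|t-\tau\|\ge\epsilon$. Choose a rational $c>1$ with $cm<M(\tau)$, and put

$$\eta_n:=L\,n^{b-1}(4\log_c n+2).$$

Since $b<1$, we have $\eta_n\to0$.

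For all large $n$, every cell $I$ of every $t\in\Delta_{n,d}$ satisfies

$$0\le\frac{N_n(I)}{n\sqrt{|I|}}\le c\,\frac{\mu(I)}{\sqrt{|I|}}+\eta_n .$$

This is trivial if $N_n(I)=0$, and it follows from (6) and (7) otherwise. Taking Euclidean norms as in (1) and using the triangle inequality, we obtain

$$M_n(t)\le c\,M(t)+\sqrt{d+1}\;\eta_n\qquad\forall\,t\in\Delta_{n,d}. \tag{9}$$

By (8), (9) and the choice of $c$, for all large $n$ and all $t\in\Delta_{n,d}$ with $\|t-\tau\|\ge\epsilon$,

$$M_n(t)\le cm+\sqrt{d+1}\;\eta_n<M_n(\tau)\le\sup_{s\in\Delta_{n,d}}M_n(s).$$

For such $n$, the sequence in (4) must therefore satisfy $\|s^{(k)}-\tau\|<\epsilon$ for all large $k$. Hence $\|\tau_n-\tau\|\le\epsilon$. As $\epsilon$ was arbitrary, $\tau_n\to\tau$. □

Consistency of the levels now follows in the same way as in [6, Corollary 3.7].

**Corollary 3.4.** Under the assumptions of Theorem 3.1, $(\tau_n,\alpha_n)\to(\tau,\alpha)$ almost surely, for both choices of $\Delta_{n,d}$.

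*Proof.* By the Glivenko–Cantelli theorem, almost surely $N_n(I)/n-\mu(I)\to0$ uniformly over all intervals $I$. By Theorem 3.1, almost surely $\mu(I_i(\tau_n))\to\mu(I_i(\tau))$ and $|I_i(\tau_n)|\to|I_i(\tau)|>0$. Insert these limits into (5). □

**Remark 3.5.** The proof in [6] is the only earlier proof of its Theorem 3.1 that we know of. It applies the argmax theorem of [5] after establishing uniform convergence of $M_n-M$ in four lemmas.

For the outer cells, it extends the Birnbaum–Marshall inequality and uses the martingale structure of the empirical process. For the inner cells, it combines a discretization with three exponential inequalities: one for the weighted empirical process, Massart's inequality, and the bound of Mason, Shorack and Wellner for the oscillation modulus. None of these tools is used above.

The assumption $\inf f>0$ serves in [6] to convert a minimal cell length into a minimal cell probability. It is not needed here because (6) holds for intervals of any probability.

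**Remark 3.6.** Bounds of the form (6) are known. Up to constants, (6) is a consequence of the relative deviation inequalities of Vapnik–Chervonenkis theory. See Anthony and Shawe-Taylor [1] and, for the direction needed here, Portier [9, Corollary 2]. Breiman et al. [2, Chapter 12] use a similar bound to prove consistency of tree-structured rules. Li et al. [7] give sharp estimates for intervals of probability at least $(\ln n)^2/n$. The outer cells could also be treated with Lai's weighted Glivenko–Cantelli theorem, see [10, Chapter 10].

Quoting such results would shorten the argument of [6], but the work would then lie in their proofs. For the relative deviation inequalities, this means symmetrization with a second sample, a sub-Gaussian bound and a count of the subsets picked out by intervals. The reduction to (9) replaces all of this by the generating function of a binomial variable.

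The individual devices in our proof are classical. The exponential use of Markov's inequality is Chernoff's method [3]. Conditioning on the few observations that determine a set is the idea behind sample compression [8] and the "fingering" arguments in [4]. Comparing an upper bound away from the optimum with the value at the optimum goes back to Wald [11]. What this note adds is the observation that the crude bound (9) suffices for the estimators of [6], together with its direct derivation for both sets (2) and (3).

## REFERENCES

[1] M. Anthony and J. Shawe-Taylor: A result of Vapnik with applications. Discrete Appl. Math. *47* (1993), 207–217.

[2] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone: Classification and Regression Trees. Wadsworth, Belmont 1984.

[3] H. Chernoff: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist. *23* (1952), 493–507.

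[4] L. Devroye, L. Györfi, and G. Lugosi: A Probabilistic Theory of Pattern Recognition. Springer-Verlag, New York 1996.

[5] D. Ferger: Arginf-sets of multivariate cadlag processes and their convergence in hyperspace topologies. Theory Stoch. Process. *20(36)* (2015), 2, 13–41.

[6] D. Ferger and J. Venz: Density estimation via best $L^2$-approximation on classes of step functions. Kybernetika *53* (2017), 2, 198–219. DOI:10.14736/kyb-2017-2-0198

[7] H. Li, A. Munk, H. Sieling, and G. Walther: The essential histogram. arXiv:1612.07216.

[8] N. Littlestone and M. K. Warmuth: Relating data compression and learnability. Technical report, University of California, Santa Cruz 1986.

[9] F. Portier: A uniform relative deviation inequality for VC-subgraph classes. Preprint (2026), arXiv:2607.11719.

[10] G. R. Shorack and J. A. Wellner: Empirical Processes with Applications to Statistics. John Wiley and Sons, New York 1986.

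[11] A. Wald: Note on the consistency of the maximum likelihood estimate. Ann. Math. Statist. *20* (1949), 595–601.
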